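# Learning whether the signal exists in the signal plus background model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A counting experiment in particle physics records $X=B+S$, where the background $B$ and the signal $S$ are independent Poisson variables with a known mean $b$ and an unknown mean $\theta$. The posterior probability that the count contains a signal event depends strongly on the prior for $\theta$. We ask how well this probability can be learned from $k$ other experiments when nothing is assumed about the prior. If $b$ is at most a small multiple of $\log k$, the minimax regret under squared error is asymptotic to $(e^b+\log k/\log\log k)/k$, and an explicit estimator attains it. In general the regret tends to zero if and only if $b=o(\log^3k)$. We find the sharp exponent of the regret for $\log k\ll b\ll\log^3k$, and its exact limit when $b$ is of order $\log^3k$. The limit is the squared error of best uniform approximation of $e^{-y^2}$ by band-limited functions.

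## 1. Introduction

Let $X=B+S$, where $B$ and $S$ are independent Poisson variables with means $b$ and $\theta$, and only $b$ is known. Motivated by the conflicting LSND and KARMEN searches for neutrino oscillations, Zhang [14] studied the estimation of $p=b^n/(b+\theta)^n$, the probability that an observed count $X=n$ contains no signal event. The conditioning of Roe and Woodroofe [13] suggests $\hat p(n)=P(B=n\mid B\le n)$. Zhang showed that $\hat p$ is admissible and is generalized Bayes for the uniform prior. The choice of prior matters, however. If $\theta=0$ and $b\to\infty$, then $p=1$ while $\hat p(X)\to0$ in probability. It is natural to ask whether the right answer can be learned from other experiments, and how many are needed.

Suppose that the current experiment and $k$ others have the same background $b$, and that their signal means are drawn independently from an unknown distribution $G$ on $[0,\infty)$. Write $f_\mu$ and $F_\mu$ for the Poisson mass and distribution functions, and let
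$$m(n)=\int f_{b+\theta}(n)\,G(d\theta),\qquad q=P(S=0)=\int e^{-\theta}G(d\theta).$$
Someone who knew $G$ would report
$$p_G(n)=P(S=0\mid X=n)=\frac{qf_b(n)}{m(n)}=\frac{b^n}{n!}\,\frac{m(0)}{m(n)}.\tag{1}$$
An estimator $\tilde p(n)\in[0,1]$ may depend on the other counts $X_1,\dots,X_k$. Its regret and the minimax regret are
$$\operatorname{Reg}(\tilde p,G)=E\sum_{n\ge0}m(n)[\tilde p(n)-p_G(n)]^2,\qquad \rho(k,b)=\inf_{\tilde p}\sup_G\operatorname{Reg}(\tilde p,G).$$
The regret is the excess of the mean squared error over that of $p_G$, whether the target is $p$ or the indicator $I_{S=0}$. The supremum is over all priors.

Put $\ell=\log k$. Substituting frequencies into (1) gives an estimator in the manner of Robbins [12]. Section 2 shows that this estimator is asymptotically minimax for small backgrounds, where
$$\rho(k,b)\sim\frac{e^b+\ell/\log\ell}{k}.$$
It relies on experiments with no events, and these have probability at most $e^{-b}$. For the KARMEN background $b=15.8$ quoted in [14], this is less than one in seven million. Yet for large $b$ the number of experiments needed is exponential only in $b^{1/3}$. Section 3 solves an extremal problem for Laplace transforms, and Section 4 deduces that, when $b/\ell\to\infty$ and $a=\ell^{3/2}/\sqrt b$,
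$$\log\rho(k,b)\sim-\kappa a\quad\text{if }a\to\infty,\qquad \rho(k,b)\to A\big(\sqrt{2\kappa a_0}\big)^2\quad\text{if }a\to a_0<\infty .$$
Here $\kappa$ is an absolute constant defined in Section 3, and $A(\sigma)$ is the uniform distance on $\mathbb R$ from $e^{-y^2}$ to the bounded entire functions of exponential type at most $\sigma$. Earlier work, in particular the cube-root law for population recovery [2, 9], is discussed in Section 5.

## 2. Small background

Throughout, $f=f_b$, and $C$ denotes an absolute constant whose value may change. In limits as $k\to\infty$, the background $b$ may depend on $k$.

Let $c_n=b^n/n!$, and let $N_n$ be the number of $i\le k$ with $X_i=n$. Define
$$\tilde p_R(0)=1,\qquad \tilde p_R(n)=\min\Big\{1,\frac{c_nN_0}{N_n+1}\Big\}\quad(n\ge1).$$
Let $J$ be the least integer $J\ge0$ with $P(B>J)\le1/k$. Chernoff's bound
$$\sum_{n\ge j}\frac{x^n}{n!}\le\Big(\frac{ex}j\Big)^j\qquad(j\ge x>0)\tag{2}$$
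shows that
$$J\le e^2b+\ell,\qquad\text{and}\qquad J\le(1+o(1))\frac{\ell}{\log\ell}\ \text{ if }b\le2\log\ell.\tag{3}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, if $k\to\infty$, $b\le c\ell$ and $b$ is bounded away from zero, then*
$$\rho(k,b)\sim\sup_G\operatorname{Reg}(\tilde p_R,G)\sim\frac{e^b+\ell/\log\ell}{k}.$$

*Proof. Upper bound.* Fix $n\ge1$ and put
$$x_n=km(n),\quad p_n=p_G(n),\quad Y=\frac{c_nN_0}{N_n+1},\quad r_n=x_nE[\tilde p_R(n)-p_n]^2 .$$
Then $k\operatorname{Reg}(\tilde p_R,G)=\sum_{n\ge1}r_n$. Let $u_i=1/[(N_n+1)\cdots(N_n+i)]$. Shifting indices in the multinomial sum gives, for $1\le j\le i$,
$$E[N_0(N_0-1)\cdots(N_0-j+1)\,u_i]=\frac{m(0)^j}{m(n)^i}\frac{k!}{(k+i-j)!}\,P\{\mathrm{Bin}(k+i-j,m(n))\ge i\}.$$
Since $(N_n+1)^{-2}\le u_2+u_3+8u_4$, it follows that
$$p_n(1-e^{-x_n})\le EY\le p_n,\qquad EY^2\le\Big(p_n^2+\frac{c_np_n}{x_n}\Big)\Big(1+\frac1{x_n}+\frac8{x_n^2}\Big).$$
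Truncation at 1 does not increase the error, so
$$r_n\le(1+c_n)(1+10/x_n)\qquad\text{if }x_n\ge1.\tag{4}$$
Also $[\tilde p_R(n)-p_n]^2\le Y+p_n$, so in all cases
$$r_n\le2x_np_n=2km(0)c_n\le2\min\{x_n,kf(n)\}.\tag{5}$$

Fix $M\ge1$. The indices with $x_n<M$ have $km(0)c_n<M$, and $c_{n+1}\le c_n/2$ for $n\ge2b$. By (5), these indices contribute at most $4M(b+1)$ to $\sum r_n$, and the indices $n>J$ contribute at most 2. By (4), the rest contribute at most $(1+10/M)(J+e^b)$.

Now $b+1=o(e^b+\ell/\log\ell)$, and by (3) we have $J=o(e^b)$ when $b>2\log\ell$. Together with the second part of (3), this gives the upper bound on letting $k\to\infty$ and then $M\to\infty$.

*Lower bound.* Put $t=1+\theta/b$, so that $f_{b+\theta}(n)=f(n)t^ne^{-\theta}$. Let $d\ge b$ be an integer tending to infinity, to be chosen below. Let $\sum_ja_{ij}t^j$, $0\le i\le d$, be the Lagrange basis polynomials for the nodes $t_i=1+i/d$. Let $\nu_j$ be the signed measure with mass $a_{ij}$ at $t_i$. Then $\int t^n\,d\nu_j=I_{n=j}$ for $0\le n,j\le d$, and the total variation norms satisfy
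$$\sum_j\|\nu_j\|\le\sum_i\frac{3^dd^d}{i!(d-i)!}\le17^d.$$

Put $h=68^{-d}$. For $u\in[-h,h]^{d+1}$ define a positive measure and its moments by
$$H_u=\delta_1+\sum_{j=0}^d(h|\nu_j|+u_j\nu_j),\qquad M_n=\int t^n\,dH_u,$$
where $\delta_1$ is the unit mass at $t=1$. Take as the prior $G_u=e^\theta H_u/Z$, where $Z=\int e^\theta dH_u$. Then $m(n)=f(n)M_n/Z$ and $p_{G_u}(n)=M_0/M_n$. All the $M_n$ and $Z$ are at least 1. Moreover $M_n\le1+2^{1-d}$ for $n\le d$, and $Z\le1+2e^b4^{-d}=1+o(1)$.

Fix $1\le j\le d$, and let
$$\alpha=\frac{f(j)}{f(0)+f(j)},\qquad \partial=\alpha\frac{\partial}{\partial u_0}-(1-\alpha)\frac{\partial}{\partial u_j},\qquad I_j=\frac{f(0)f(j)}{f(0)+f(j)}.$$
Then $\partial p_{G_u}(j)=1+o(1)$, uniformly in $u$ and $j$. The Fisher information of one count in the direction $\partial$ is at most
$$\sum_nf(n)(\partial M_n)^2\le I_j+17^{2d}\sum_{n>d}4^nf(n).$$

Give the coordinates of $u$ independent densities $h^{-1}\cos^2(\pi u_i/2h)$, each of which has information $\pi^2/h^2$. The van Trees inequality [6] bounds the average squared error below by $(E\,\partial p_{G_u}(j))^2$ divided by the sum of the expected sample information and the prior information. Thus
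$$kE[\tilde p(j)-p_{G_u}(j)]^2\ge\frac{1-o(1)}{I_j+\Delta},\qquad \Delta=17^{2d}\sum_{n>d}4^nf(n)+\frac{\pi^268^{2d}}k .$$
Note that $f(j)/I_j=1+c_j$. Hence, if $K\le d$ satisfies $\Delta=o(\min_{0\le j\le K}f(j))$, then
$$k\rho(k,b)\ge(1-o(1))\{K+e^bF_b(K)-1\}.\tag{6}$$

It suffices to treat two cases.

If $b\le2\log\ell$, take $d=\lfloor\ell/\log\ell\rfloor$ and $K=\lfloor(1-\varepsilon)d\rfloor$ with $\varepsilon\in(0,1)$ fixed. By (2) and Stirling's formula, $\Delta\le k^{-1+o(1)}$ and $\min_{j\le K}f(j)\ge k^{-1+\varepsilon+o(1)}$. Since $F_b(K)\to1$, we may apply (6) and let $\varepsilon\to0$.

If $2\log\ell<b\le c\ell$, take $d=\lceil8e\cdot17^2b\rceil$ and $K=\lfloor2b\rfloor$. For large $b$ we have $c_K\ge1$, so $\min_{j\le K}f(j)=e^{-b}$. By (2), the first term of $\Delta$ is at most $2^{-d}e^{-b}$. The second is $o(e^{-b})$ if $c$ is small enough. Now (6) gives $k\rho\ge(1-o(1))e^b$, and $\ell/\log\ell=o(e^b)$. $\square$

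## 3. An extremal problem

Let $\mathbb H=\{\operatorname{Re}z>0\}$ and $D=\{|z-1|<1\}$. For a complex measure $\nu$ on $[0,\infty)$ write $L_\nu(z)=\int e^{-z\theta}\nu(d\theta)$. Given $b,\lambda>0$, call $\nu$ *feasible* if
$$\|\nu\|\le1\qquad\text{and}\qquad|L_\nu(z)|^2\le e^{b|z|^2-\lambda}\quad(z\in D).$$
Let $\omega(b,\lambda)$ be the supremum of $|L_\nu(1)|$ over feasible $\nu$. Real measures suffice, because $\operatorname{Re}(e^{i\phi}\nu)$ is feasible whenever $\nu$ is. Section 4 will show that $\sqrt{\rho(k,b)}$ behaves like $\omega(b,\ell)$ for large backgrounds.

*The constant $\kappa$.* Let $\mathcal U$ be the family of subharmonic functions $u$ on $\mathbb H$ with
$$u(W)\le\min\{0,|W|^{-2}-1\},$$
and let $U$ be their supremum. The right side is continuous, so the upper semicontinuous regularization of $U$ lies in $\mathcal U$. Hence $U\in\mathcal U$. By Poisson modification, $U$ is harmonic on $\mathbb H\cap\{|W|<1\}$.

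If $\phi(W)$ is the angle subtended at $W$ by the segment $[-i,i]$, then $2\phi/\pi-2\in\mathcal U$. So $U$ tends to zero on the open segment. By reflection, $U$ extends to a subharmonic function on $\Omega=\mathbb H\cup\{|W|<1\}$ that is harmonic on the unit disc. There we can write
$$U=\operatorname{Re}g,\qquad g(W)=-\kappa W+O(|W|^2),\tag{7}$$
with $g$ holomorphic and $\kappa$ real. This defines $\kappa$, and
$$\frac4{3\pi}\le\kappa\le\frac45.\tag{8}$$

For the first inequality, $U$ lies below the Poisson integral of $\min\{0,y^{-2}-1\}$. This gives $\kappa\ge\pi^{-1}\int_{|y|>1}(1-y^{-2})y^{-2}dy=4/(3\pi)$. For the second, $-\frac45\operatorname{Re}(W^{-1}+\frac12)^{-1}$ belongs to $\mathcal U$. Indeed, with $t=|W^{-1}|$ and $x=\operatorname{Re}W^{-1}$, what is needed is
$$(1-t^2)(t^2+x+\tfrac14)\le\tfrac45(x+\tfrac12)\qquad(0\le x\le t\le1).$$
This is linear in $x$ and holds at $x=0$ and at $x=t$.

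*The function $A$.* Let $\mathcal B_\sigma$ be the space of bounded functions on $\mathbb R$ whose Fourier transforms are supported in $[-\sigma,\sigma]$. These are the bounded entire functions of exponential type at most $\sigma$. By the Hahn–Banach theorem,
$$A(\sigma):=\inf_{\psi\in\mathcal B_\sigma}\sup_y|e^{-y^2}-\psi(y)|=\sup_v\Big|\int e^{-y^2}v(y)\,dy\Big|,\tag{9}$$
where $v$ ranges over even functions with $\|v\|_1\le1$ and $\hat v\in C_c^\infty(\{|\xi|>\sigma\})$.

The Fourier transform of the Gaussian has no zeros, so $A(\sigma)>0$. Clearly $A(\sigma)\le A(0)=1/2$. Bernstein's inequality $\|\psi'\|_\infty\le\sigma\|\psi\|_\infty$ gives $1-e^{-y^2}\le2A(\sigma)+3\sigma|y|/2$ for all $y$. Hence $A(\sigma)\to1/2$ as $\sigma\to0$.

If $\nu$ is the image under $y\mapsto y^2$ of an even measure with Fourier transform $\hat v$, then the Fourier representation of $e^{-y^2/w}$ gives
$$L_\nu(1/w)=\sqrt{w/\pi}\int_0^\infty e^{-wt}\,\hat v(2\sqrt t)\,t^{-1/2}dt\qquad(w\in\mathbb H).\tag{10}$$

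*Nearly extremal functions.* In the rest of this section,
$$\lambda\to\infty,\qquad r=\sqrt{\lambda/b}\to0,\qquad a=\lambda r\ \text{ is bounded away from zero}.\tag{11}$$

We use two known results. The first is the Ohsawa–Takegoshi theorem [8] for a point of the unit disc. If $\varphi$ is subharmonic there and $\varphi(0)=0$, then some holomorphic $\Theta$ has $\Theta(0)=1$ and $\int|\Theta|^2e^{-\varphi}\le C$, the integral being with respect to area. The same then holds on the simply connected domain $\Omega$: compose with a Riemann map $\chi$ fixing 0 and multiply by $\chi'/\chi'(0)$.

The second is a consequence of the Paley–Wiener theorem. If $\Psi$ is holomorphic on $\mathbb H$, then
$$|\Psi(w)|+|w|^2|\Psi'(w)|\le M\min\{1,|w|\}\ \Longrightarrow\ \Psi(w)=L_\nu(1/w)\text{ with }\|\nu\|\le CM.\tag{12}$$
Indeed, $z\mapsto\Psi(1/z)$ and its derivative have norm at most $CM$ in the Hardy space $H^2(\mathbb H)$. So this function is the Laplace transform of some $\psi$ with $\|\psi\|_1\le\|(1+\theta)\psi\|_2\le CM$.

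**Lemma 1.** *Under (11) there are functions $\Phi$, holomorphic near $\overline{\mathbb H}$ and on $|w|<1/(4r)$, such that*

(a) *$\Phi(0)=1$ and $\Phi(w)=\exp\{-\kappa aw/2+o(a)\}$ uniformly on bounded sets;*

(b) *$|\Phi(w)|+|\Phi'(w)|\le C(1+a)^2(1+|w|)$ on $\overline{\mathbb H}$;*

(c) *$\sup_{w\in\mathbb H}|\Phi(w)|^2e^{\lambda-b/|w|^2}\to0$.*

*Proof.* Take $\Theta$ on $\Omega$ with $\Theta(0)=1$ and $\int_\Omega|\Theta|^2e^{-\lambda U}\le C$. By (7), $\Theta e^{-\lambda g/2}$ has bounded $L^2$ norm on the unit disc. Therefore
$$\Theta(W)=e^{\lambda g(W)/2}\{1+O(|W|)\}\qquad(|W|\le1/2),\tag{13}$$
with an absolute implied constant. Put $h=1/(1+a)$ and
$$\Phi(w)=\frac{\Theta(r(w+2h))}{\Theta(2rh)}.$$
Since $\lambda rh\le1$, the denominator is bounded away from zero. Now (a) follows from (7) and (13).

Let $\operatorname{Re}w\ge-h$ and $W=r(w+2h)$. The open disc of radius $rh$ about $W$ lies in $\mathbb H$, so the mean value inequality gives
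$$|\Theta(W)|^2\le C(rh)^{-2}\sup_{|W'-W|<rh}e^{\lambda U(W')}.\tag{14}$$
Recall that $U\le0$ on $\mathbb H$. Use (13) if $|W|\le1/2$. Otherwise use (14) and $1/r\le2(|w|+2)$. In both cases $|\Phi(w)|\le Ch^{-1}(1+|w|)$, and Cauchy's estimate gives (b).

Next let $w\in\mathbb H$. If $|w|\ge1/r$, then in (14) we have $|W'|\ge r(|w|-1)$. Since $br^3=a$,
$$\lambda U(W')\le\frac b{(|w|-1)^2}-\lambda\le\frac b{|w|^2}-\lambda+Ca.$$
If $|w|<1/r$, the last expression is positive and again bounds $\lambda U(W')$. Thus the supremum in (c) is at most $\exp\{O(a+\log\lambda)\}$.

To obtain (c) itself, carry out the construction with $\lambda+\sqrt{a\lambda}+\sqrt\lambda$ in place of $\lambda$. The increment dominates $a+\log\lambda$. It changes $a$ and $r$ only by factors $1+o(1)$, so (a) and (b) remain true. $\square$

**Theorem 2.** *Assume (11). If $a\to\infty$, then $\log\omega(b,\lambda)\sim-\kappa a/2$. If $a\to a_0\in(0,\infty)$, then $\omega(b,\lambda)\to A(\sqrt{2\kappa a_0})$.*

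*Proof.* When $a\to a_0$, write $\tau=\kappa a_0/2$ and $\sigma=2\sqrt\tau$.

*Upper bounds.* Let $\nu\ne0$ be feasible and put $V(w)=\log|L_\nu(1/w)|^2$. Then $V$ is subharmonic and nonpositive on $\mathbb H$, and $V(w)\le b/|w|^2-\lambda$ for $\operatorname{Re}w>1/2$. The map
$$j(w)=w+\frac{rw}{1+rw}$$
sends $\mathbb H$ into itself and satisfies $|j(w)|\ge|w|$. Also $\operatorname{Re}j(w)>1/2$ when $|rw|\ge1$. Therefore $W\mapsto\lambda^{-1}V(j(W/r))$ lies in $\mathcal U$, and so $V(j(w))\le\lambda U(rw)$.

Every $x>0$ equals $j(w)$ for some $w\in[x/(1+r),x]$. By (7), for each fixed $x>0$ and uniformly in $\nu$,
$$|L_\nu(1/x)|\le\exp\{-(\kappa/2+o(1))\,ax\}.\tag{15}$$
Taking $x=1$ gives the upper bound when $a\to\infty$.

Suppose that $a\to a_0$. Choose feasible measures with $|L_\nu(1)|=\omega-o(1)$, and pass to a subsequence that converges weakly* in the dual of $C_0[0,\infty)$. The limit $\nu$ has $\|\nu\|\le1$. By (15), $|L_\nu(1/x)|\le e^{-\tau x}$ for $x>0$. The Phragmén–Lindelöf principle in the two quadrants extends this to $|L_\nu(1/w)|\le e^{-\tau\operatorname{Re}w}$ on $\mathbb H$.

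Let $\tilde\nu$ be the even measure whose image under $y\mapsto y^2$ is $\nu$. Apply Laplace inversion to (10) divided by $w^{3/2}$, and move the contour to the right. This shows that the Fourier transform of $\tilde\nu$ vanishes on $[-\sigma,\sigma]$. So $\tilde\nu$ annihilates $\psi(sy)$ for $\psi\in\mathcal B_\sigma$ and $0<s<1$. By bounded convergence it annihilates $\psi$. Hence $|L_\nu(1)|=|\int e^{-y^2}d\tilde\nu|\le A(\sigma)$, and $\limsup\omega\le A(\sigma)$.

*Lower bounds.* If $a\to\infty$, apply (12) to $\Psi(w)=\Phi(w)w/(1+w)^4$. By Lemma 1(b), the resulting measure has norm at most $C(1+a)^2$. By Lemma 1(c), it is eventually feasible after division by this number. Hence
$$\omega\ge\frac{|\Phi(1)|}{C(1+a)^2}=\exp\{-(\kappa/2+o(1))a\}.$$

If $a\to a_0$, fix $v$ as in (9), and let $\nu$ be the image of $v(y)\,dy$ under $y\mapsto y^2$. By (10),
$$L_\nu(1/w)=e^{-\tau w}\sqrt w\,Q(w),$$
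where $Q$ is the Laplace transform of a function in $C_c^\infty(0,\infty)$. Thus $Q$ and $Q'$ decrease faster than every power on $\overline{\mathbb H}$.

Put $R(w)=\Phi(w)-e^{-\tau w}$. By Lemma 1(a) and (b), $R(0)=0$, $R'\to0$ locally uniformly, and $|R'(w)|=O(1+|w|)$. Consequently, uniformly on $\mathbb H$,
$$|R'(w)|\le o(1)(1+|w|)^2,\qquad|R(w)|\le o(1)\,|w|(1+|w|)^2.$$
Applying (12) to $R(w)\sqrt w\,Q(w)$ produces measures $\nu'$ with
$$L_{\nu'}(1/w)=\Phi(w)\sqrt w\,Q(w),\qquad\|\nu'-\nu\|\to0 .$$
Since $\sqrt w\,Q(w)$ is bounded, Lemma 1(c) shows that $\nu'/\max\{1,\|\nu'\|\}$ is eventually feasible. So $\liminf\omega\ge|\int e^{-y^2}v(y)\,dy|$. Taking the supremum over $v$ completes the proof. $\square$

## 4. Large background

Assume that $b\ge1$. We compare $\rho$ with $\omega$ in both directions.

*An estimator.* For $z\in D$, the Poisson generating function gives
$$E_\theta[e^{bz}(1-z)^X]=e^{-z\theta},\qquad E_\theta|e^{bz}(1-z)^X|^2\le e^{b|z|^2}.\tag{16}$$
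We estimate $q$ by a combination of these statistics and substitute the result into (1). An error in $q$ is then multiplied by $f(n)/m(n)$, which is unbounded over $G$. To compensate, we make the bias decay in $\theta$, so that it is small for the priors for which this factor is large.

**Lemma 2.** *Let $\lambda,T>0$ and $0\le\eta<1$. Put $\omega=\omega(b,\lambda)$ and $\lambda'=(\sqrt\lambda+\eta\sqrt b)^2$. Then*
$$\sqrt{\rho(k,b)}\le\min\Big\{\sqrt\omega,\ \omega e^{T^2/(2b)}+e^{-\eta T/2}\Big\}+C\Big(\frac{e^{\lambda'}+b+\ell}k\Big)^{1/4}.$$

*Proof.* On the real space $C_0[0,\infty)$ consider the seminorm
$$\mathcal N(\varphi)=\inf\Big\{\Big\|\varphi-\operatorname{Re}\sum_j\beta_je^{-z_j\theta}\Big\|_\infty+\sum_j|\beta_j|e^{(b|z_j|^2-\lambda)/2}\Big\},$$
where the infimum is over finite sums with $z_j\in D$ and $\beta_j\in\mathbb C$. A linear functional dominated by $\mathcal N$ is a feasible measure. The Hahn–Banach theorem therefore gives $\mathcal N(e^{-\theta})\le\omega\le1$.

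Given $\omega'\in(\omega,2)$, choose a sum for which the expression in braces, with $\varphi=e^{-\theta}$, is at most $\omega'$. Deleting the terms with $b|z_j|^2\ge\lambda$ does not increase that expression, so assume that there are none. Put $z_j'=\eta+(1-\eta)z_j\in D$ and
$$\psi(n)=\operatorname{Re}\sum_j\beta_je^{bz_j'}(1-z_j')^n.$$
Since $b|z_j'|^2-b|z_j|^2\le\lambda'-\lambda$, (16) gives
$$|E_\theta\psi(X)-e^{-\theta}|\le\omega'e^{-\eta\theta},\qquad E_\theta\psi(X)^2\le4e^{\lambda'}.\tag{17}$$

Let $\hat q=k^{-1}\sum_i\psi(X_i)$, $q^*=E\hat q$ and $\hat m(n)=N_n/k$. Let $p^*(n)$ be $q^*f(n)/m(n)$ truncated to $[0,1]$. Let $\tilde p(n)$ be $\hat qf(n)/\hat m(n)$ truncated to $[0,1]$ if $n\le J$ and $\hat m(n)>0$, and let it be 0 otherwise.

For $n\le J$ we have $\hat m\tilde p=\min\{\hat m,\hat q_+f\}$ and $mp^*=\min\{m,q^*_+f\}$, where $+$ denotes the positive part. Hence
$$m|\tilde p-p^*|\le2|\hat m-m|+|\hat q-q^*|f.$$
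For $n>J$ we have $m|\tilde p-p^*|\le3f$. Therefore
$$E\sum_nm(\tilde p-p^*)^2\le2\sqrt{\frac{J+1}k}+2\sqrt{\frac{e^{\lambda'}}k}+\frac3k.$$
By (3), this accounts for the last term in the lemma.

It remains to bound the norm of $p^*-p_G$ in $L^2(m)$. We have $|p^*-p_G|\le\min\{1,|q^*-q|f/m\}$, so the norm is at most $|q^*-q|^{1/2}\le\sqrt{\omega'}$.

For the other bound put $s=G([0,T])$. By (17), $|q^*-q|\le\omega'(s+e^{-\eta T})$, and hence
$$|p^*-p_G|\le\omega's\frac fm+\min\Big\{1,\omega'e^{-\eta T}\frac fm\Big\}.$$
The second term has norm at most $(\omega'e^{-\eta T})^{1/2}$. If $s>0$, Jensen's inequality gives
$$\sum_n\frac{f(n)^2}{m(n)}\le\frac1s\max_{\theta\le T}\sum_n\frac{f(n)^2}{f_{b+\theta}(n)}=\frac1s\max_{\theta\le T}e^{\theta^2/(b+\theta)}\le\frac{e^{T^2/b}}s .$$
So the first term has norm at most $\omega'e^{T^2/(2b)}$. Now let $\omega'\downarrow\omega$. $\square$

*Two priors.* For the converse, we turn a feasible measure into two priors that the data can hardly distinguish.

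**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, for $0<\varepsilon<1/4$ and $\lambda=\log(C_0kb^3/\varepsilon^3)$,*
$$\sqrt{\rho(k,b)}\ge(1-3\varepsilon)\,\omega(b,\lambda)-k^{-1/2}.$$

*Proof.* Let $\nu$ be real and feasible, and put $\gamma=1-1/(2b)$. Let $\mu$ be the image of $e^{-(1-\gamma)\theta}\nu(d\theta)$ under $\theta\mapsto\gamma\theta$. Then $\|\mu\|\le1$ and $L_\mu(1)=L_\nu(1)$. The numbers $d(n)=\int f_{b+\theta}(n)\,\mu(d\theta)$ have the generating function
$$\sum_nd(n)s^n=e^{b(s-1)}L_\nu(1-\gamma s).$$
On the circle $|s|^2=x/\gamma^2$, where $0<x\le1$, the squared modulus of the right side is at most $\exp\{b(x-1)+2-\lambda\}$. Cauchy's estimate gives
$$d(n)^2\le e^{2-\lambda}\gamma^{2n}\inf_{0<x\le1}e^{b(x-1)}x^{-n}\le Ce^{-\lambda}\gamma^{2n}\sqrt b\,F_b(n).$$
For the last step, let $x\to n/b$ and use Stirling's formula if $n<b$. If $n\ge b$, take $x=1$ and use $F_b(n)\ge1/2$.

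Let $G_0$ be the exponential prior with rate $\gamma^{-1}-1$. Under $G_0$ we have $P(S=j)=(1-\gamma)\gamma^j$, so its marginal satisfies $m_0(n)\ge(1-\gamma)\gamma^nF_b(n)$. For a suitable $C_0$, therefore,
$$\Delta:=\sum_n\frac{d(n)^2}{m_0(n)}\le Cb^3e^{-\lambda}\le\frac{\varepsilon^3}{8k}.$$
The total mass $\mu_0=\sum_nd(n)$ of $\mu$ satisfies $|\mu_0|\le\sqrt\Delta\le\varepsilon$. Hence
$$G_\pm=(1-2\varepsilon)(|\mu|\pm\mu)+w_\pm G_0$$
are probability measures for suitable weights $w_\pm\ge\varepsilon$. Their marginals differ by $2(1-2\varepsilon)(d-\mu_0m_0)$. It follows that
$$\sum_n\frac{(m_+-m_-)^2}{m_-}\le\frac{4\Delta}\varepsilon\le\frac{\varepsilon^2}{2k},\qquad q_{G_+}-q_{G_-}\ge2(1-2\varepsilon)\{L_\nu(1)-\sqrt\Delta\}.\tag{18}$$

Suppose that $\tilde p$ has maximum regret $\rho'$. Take $k$ further counts and put $\hat q=k^{-1}\sum_{i=k+1}^{2k}\tilde p(X_i)$. Since $\sum_nm(n)p_G(n)=q$, the root mean squared error of $\hat q$ is at most $t=\sqrt{\rho'}+1/(2\sqrt k)$ for every $G$. By the Cauchy–Schwarz inequality, as in [1], and the first part of (18),
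$$q_{G_+}-q_{G_-}\le E_+|\hat q-q_{G_+}|+E_+|\hat q-q_{G_-}|\le t+t\Big(1+\frac{\varepsilon^2}{2k}\Big)^k\le2(1+\varepsilon)t.$$
The second part of (18) now gives $\sqrt{\rho'}\ge(1-3\varepsilon)L_\nu(1)-k^{-1/2}$. Take the supremum over $\nu$. $\square$

**Theorem 3.** *Let $k\to\infty$ and $b/\log k\to\infty$, and put $a=(\log k)^{3/2}/\sqrt b$.*

(i) *If $a\to\infty$, then $\rho(k,b)=\exp\{-(\kappa+o(1))a\}$.*

(ii) *If $a\to a_0\in[0,\infty)$, then $\rho(k,b)\to A(\sqrt{2\kappa a_0})^2$.*

*Proof.* Suppose first that $a$ is bounded away from zero. Then $b=O(\ell^3)$ and $a=o(\ell)$.

Lemma 3 with $\varepsilon=1/\ell$ has $\lambda=\ell+O(\log\ell)$. The lower bounds follow from Theorem 2, since $k^{-1/2}$ is negligible compared with $e^{-O(a)}$.

For the upper bounds put $r=\sqrt{\ell/b}$ and $\varepsilon=r^{1/6}\to0$. Apply Lemma 2 with
$$\lambda=(1-2\varepsilon)^2\ell,\qquad\eta=\varepsilon r,\qquad T=\varepsilon\sqrt{ab}.$$
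Then $T^2/b=\varepsilon^2a$, $\eta T=a/\varepsilon$, $\lambda'\le(1-\varepsilon)\ell$ and $\varepsilon\ell\ge a/\varepsilon$. For large $k$, therefore,
$$\sqrt{\rho(k,b)}\le e^{\varepsilon^2a/2}\,\omega(b,\lambda)+Ce^{-a/(4\varepsilon)}.$$
Since $\lambda\sim\ell$, Theorem 2 gives the upper bounds.

Finally let $a_0=0$. The constant estimator $1/2$ shows that $\rho\le1/4=A(0)^2$. For any $a_1>0$, eventually $k\le k'=\lceil\exp\{(a_1^2b)^{1/3}\}\rceil$. Since $\rho$ is nonincreasing in $k$, we get
$$\liminf\rho(k,b)\ge\lim\rho(k',b)=A(\sqrt{2\kappa a_1})^2.$$
The right side tends to $1/4$ as $a_1\to0$. $\square$

**Corollary 1.** *Let $k\to\infty$ and $b\ge1$. Then $\rho(k,b)\to0$ if and only if $b=o(\log^3k)$. If $b/\log^3k\to\infty$, then the constant estimator $1/2$ is asymptotically minimax.*

*Proof.* Along subsequences with $b/\ell\to\infty$, use Theorem 3 and the positivity of $A$. If $b=O(\ell)$, apply Lemma 2 with $\eta=0$ and $\lambda=\ell/2$. Eventually $\omega(b,\ell/2)\le\omega(\ell^2,\ell/2)$, and the latter tends to zero by Theorem 2. $\square$

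## 5. Remarks

Zhang [14] notes that the hypotheses $S=0$ and $\theta=0$ lead to the same testing problem in a single experiment. With many experiments they behave quite differently. The point masses at $0$ and at a small $\varepsilon>0$ give nearly the same data, but give posterior probabilities 1 and 0 to $\theta=0$. So the minimax regret for that event is $1/4$ for every $k$ and $b$. For the event $S=0$ and fixed $b$, Theorem 1 gives a nearly parametric rate with no condition on the prior.

Regret in Poisson empirical Bayes problems has mostly been studied for the mean. Polyanskiy and Wu [11] found the order $(\ell/\log\ell)^2/k$ for priors on a fixed interval. Kang, Polyanskiy and Teh [7] treat other functions of $\theta$, and Favaro, Fortini and Jana [5] treat sums of random variables. The present problem differs in that the prior is unrestricted and the background may grow.

The closest earlier work for large backgrounds is on noisy population recovery. Polyanskiy, Suresh and Wu [9] and De, O'Donnell and Servedio [2] showed that $\exp\{\Theta(d^{1/3}\log^{2/3}(1/\delta))\}$ noisy strings of $d$ bits are necessary and sufficient to estimate the probability of the zero string to within $\delta$. Flipping each bit with probability $b/d$ approximates a Poisson background, so their work suggests the cube root for the scalar $q$. It determines the exponent only up to constant factors, and its lower bounds are not confined to mixed Poisson signals. Theorem 3 concerns the posterior probability (1), and identifies both the constant in the exponent and the limiting regret at the threshold.

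The duality between linear estimators and two-point bounds behind Lemmas 2 and 3 comes from [4, 9, 10], and the passage to generating functions follows [2, 9]. The use of the Ohsawa–Takegoshi theorem to replace a subharmonic function by a holomorphic one is due to Demailly [3].

Two questions are left open. The exact rate is not determined here when $b/\log k$ tends to a finite limit larger than the constant $c$ of Theorem 1, although Corollary 1 shows that the regret vanishes there. Also, $\kappa$ is characterized by (7) and bounded by (8), but we have no closed form for it.
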